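\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\begin{document}
\title{A Short Proof of the Lower Bound Behind the Critical Database Size for Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded caching, a server with $N$ files serves $K$ users with caches of size $M$ over a shared link of rate $R$. Ajaykrishnan, Prem, Prabhakaran and Vaze bounded the worst-case cost $\alpha M+R$ from below by combining the transmissions for a specially designed family of request vectors. We give a short, self-contained proof of their theorem, over its whole range of parameters, that uses one request vector. Each user is assigned a separate block of files and requests the file in it about which the least is known. The resulting entropy terms telescope, and the theorem reduces to counting the files in the blocks. The same argument shows that caching cannot lower the cost below $K$ once $N\ge\sum_{k=1}^K\lceil k/\alpha\rceil$. These bounds also follow from a later converse of Yu, Maddah-Ali and Avestimehr. Our contribution is the proof, which needs neither their symmetrization nor their minimization step.
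\end{abstract}

\section{Introduction}
A network can lighten its peak load by storing data at the users before their requests are known. Maddah-Ali and Niesen~\cite{mn} showed that the saving is much larger when one coded transmission serves several users at once. To find out how large the saving can be, one needs lower bounds on the rate that hold for every way of filling the caches.

The first such bound was the cut-set bound of~\cite{mn}. It was improved by Ajaykrishnan, Prem, Prabhakaran and Vaze~\cite[Theorem~1]{appv}, who used their bound to estimate the database size at which caching stops paying for itself. Their proof lays out a family of request vectors in which the files repeat in a prescribed pattern, and then merges transmissions and caches in three rounds. The two halves of their theorem use different families.

In~\cite{gr}, a more general form of this technique was developed as a labeling problem on trees. In~\cite{stc}, the cut-set bound was improved using Han's inequality~\cite{han}. Bounds based on decoding the users' files one after another were given in~\cite{wbw} and~\cite{yma}. The bound of~\cite{yma} is strong enough to imply the theorem of~\cite{appv}, and it is the work closest to ours. It is proved by averaging over all relabelings of the users and files and then bounding the minimum of the averaged expression over all placements.

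In this paper, we prove the theorem of~\cite{appv} without designing a family of requests and without averaging over relabelings. We keep the successive decoding step of~\cite{wbw,yma}. We also use the simplest case of Han's inequality, a tool that appears in~\cite{stc} and, in averaged form, in~\cite{yma}. Both steps are proved below. The new idea, to our knowledge, is to cut the database into blocks in advance, with about $k/\alpha$ files for user $k$, and to condition on a \emph{whole block} after each decoding step. The size of the $k$-th block cancels the number of caches seen so far, so that the sum over the users telescopes.

Section~II fixes the model, and Section~III recalls two achievable rates. Section~IV illustrates the argument on an example and states the bounds. Section~V applies them to the critical database size, and Section~VI compares them with earlier work. The proofs are in the Appendix.

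\section{System Model}
We use the model of~\cite{mn,appv}. The files $W_1,\dots,W_N$ are independent and uniform strings of $F$ bits. During placement, each user $k\in\{1,\dots,K\}$ stores an arbitrary function $Z_k$ of the files, of at most $MF$ bits. During delivery, the users present a request vector $d=(d_1,\dots,d_K)$, and the server broadcasts a function $X_d$ of the files, of at most $RF$ bits. User $k$ has to recover $W_{d_k}$ from $(X_d,Z_k)$.

\medskip
\noindent\textbf{Definition 1.} A pair $(M,R)$ is \emph{achievable} if, for each $\varepsilon>0$ and all large $F$, some scheme with these parameters has error probability below $\varepsilon$ on every request vector. We write $R^*(M)$ for the infimum of the rates achievable with cache size $M$.
\medskip

Entropies are measured in units of $F$ bits. Thus $H(W_i)=1$, $H(Z_k)\le M$ and $H(X_d)\le R$. By Fano's inequality, for all $d$ and $k$,
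\begin{equation}\label{eq:fano}
H(W_{d_k}\mid X_d,Z_k)\le\delta,
\end{equation}
where $\delta=\varepsilon+1/F$ can be made arbitrarily small. We write $Z^k=(Z_1,\dots,Z_k)$, and likewise for other sequences; a superscript $0$ denotes the empty tuple.

\section{Caching Strategies}
Two strategies from~\cite{mn} will serve for comparison. Neither is needed for the proof of Theorem~1. Sending every requested file in full gives
\begin{equation}\label{eq:nocache}
R^*(0)\le K.
\end{equation}
Alternatively, cut each file into $K$ equal parts and let user $k$ store part $k$ of every file. For each pair $j<k$, the server sends the XOR of part $k$ of $W_{d_j}$ and part $j$ of $W_{d_k}$. This gives
\begin{equation}\label{eq:coded}
R^*(N/K)\le\frac1K\binom K2=\frac{K-1}{2}.
\end{equation}

\section{Lower Bound on $R^*(M)$}

\subsection{One Request Vector: An Example}
\noindent\textbf{Example 1.} Let $N=3$ and $K=2$, and form the blocks $\{W_1\}$ and $\{W_2,W_3\}$. Number the users so that $H(Z_2\mid W_1)\le H(Z_1\mid W_1)$. User~1 requests $W_1$. User~2 requests whichever of $W_2,W_3$ has the larger entropy given $(Z^2,W_1)$. Let $X$ be the resulting transmission. Omitting the terms in $\delta$, we have
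\begin{align*}
R&\stackrel{\text{(a)}}{\ge} I(X;W_1\mid Z_1)+I(X;W_{d_2}\mid Z^2,W_1)\\
&\stackrel{\text{(b)}}{\ge} H(W_1\mid Z_1)+\tfrac12H(W_2,W_3\mid Z^2,W_1)\\
&=2-I(W_1;Z_1)-\tfrac12I(W_2,W_3;Z^2\mid W_1)\\
&\stackrel{\text{(c)}}{\ge}2-I(W_1;Z_1)-H(Z_1\mid W_1)\;\ge\;2-M.
\end{align*}
Here (a) is the chain rule, (b) uses~\eqref{eq:fano} and the choice of $d_2$, and (c) uses the numbering of the users. The second decoding step involves two caches, but the choice between two files supplies a factor $\frac12$ that makes up for this.\qed

\subsection{General Lower Bound}
The same argument works with any number of users. In the following lemma, $b_k$ is the number of files in block $k$, and $c_k$ may be thought of as the capacity of that block.

\medskip
\noindent\textbf{Lemma 1.} Let $\alpha>0$ and $1\le s\le K$. Let $b_1,\dots,b_s$ be nonnegative integers with sum at most $N$, and let $c_k\ge\max\{b_k,\,k/\alpha\}$ for each $k$. Then every achievable $(M,R)$ satisfies
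\begin{equation}\label{eq:block}
\alpha M+R\ge\sum_{k=1}^s\frac{b_k}{c_k}.
\end{equation}

Capacities that take at most three different values already give the theorem of~\cite{appv}. We state its two halves together.

\medskip
\noindent\textbf{Theorem 1.} Let $p,q$ be positive integers with $\alpha\ge p/q$ and $K\ge2p$, and put $L=pq$. Let $(M,R)$ be achievable.

\noindent(i) If $N\ge L$, set
\begin{equation}\label{eq:n}
n=\left\lceil\frac{L+\sqrt{L^2+12L(N-L)}}{6L}\right\rceil,\qquad
\gamma=\max\left(0,\left\lceil n-\frac K{2p}\right\rceil\right),\qquad m=n-\gamma.
\end{equation}
Then
\begin{equation}\label{eq:main}
\alpha M+R\ge
\begin{cases}
pm+\dfrac{N-L(m^2-m+1)}{2qm}, & N\le L(3m^2-m+1),\\[2mm]
2pm, & N>L(3m^2-m+1).
\end{cases}
\end{equation}
(ii) If $N<L$, then $\alpha M+R\ge N/q$.
\medskip

The choice $(p,q)=(1,\lceil1/\alpha\rceil)$ is exactly the half of~\cite[Theorem~1]{appv} for $\alpha>0$ and $K\ge2$. The choice $(p,q)=(\lfloor\alpha\rfloor,1)$ is exactly the half for $\alpha>1$ and $K\ge2\lfloor\alpha\rfloor$. Lemma~1 and Theorem~1 are proved in the Appendix. Other capacities can give more, as the running example of~\cite{appv} shows.

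\medskip
\noindent\textbf{Example 2.} Let $N=9$, $K=4$ and $\alpha=1$. Theorem~1 with $p=q=1$ corresponds to $c=(1,2,4,4)$ and $b=(1,2,4,2)$, and gives $M+R\ge3.5$. Taking $c=(1,2,3,4)$ and $b=(1,2,3,3)$ in Lemma~1 gives $M+R\ge3.75$. By~\eqref{eq:coded}, this is tight at $M=2.25$.\qed

\section{Critical Database Size}
If $\alpha$ is the price of memory relative to bandwidth, then $\alpha M+R^*(M)$ is the cost of running the system. By~\eqref{eq:nocache}, a cost of at most $K$ is possible with no cache at all. The following quantity was introduced in~\cite{appv}.

\medskip
\noindent\textbf{Definition 2.} For $\alpha>0$ and $K\ge1$, let $N(\alpha,K)$ be the least $N$ for which $\inf_{M\ge0}(\alpha M+R^*(M))=K$.
\medskip

Filling every block in Lemma~1 gives an upper bound on this quantity. The lower bound that accompanies it is~\cite[Lemma~3]{appv}.

\medskip
\noindent\textbf{Lemma 2.} For $\alpha>0$ and $K\ge1$, we have $N(\alpha,K)\le\sum_{k=1}^K\lceil k/\alpha\rceil$.

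\medskip
\noindent\textbf{Lemma 3.} For $\alpha>0$ and $K\ge1$, we have $N(\alpha,K)\ge K(K+1)/(2\alpha)$.
\medskip

The two bounds differ by less than $K$, and they agree when $1/\alpha$ is an integer. This proves the next theorem.

\medskip
\noindent\textbf{Theorem 2.} For every fixed $\alpha>0$,
\[
\beta_\alpha\triangleq\lim_{K\to\infty}\frac{N(\alpha,K)}{K^2}=\frac1{2\alpha}.
\]
If $1/\alpha$ is an integer, then $N(\alpha,K)=K(K+1)/(2\alpha)$ for all $K\ge1$.
\medskip

Thus $\beta_\alpha$ is the lower end of the interval found in~\cite[Theorem~2]{appv}. As we explain next, this can also be deduced from~\cite{yma}.

\section{Discussion}
The proof of Theorem~1 consists of three entropy inequalities for one transmission, followed by a count of files. It also accounts for the form of the bound. For $\alpha=1$, user $k$ needs a block of $k$ files. Rounding the sizes $1,2,\dots,2m$ up to the nearest of $1$, $m$ and $2m$ gives the total
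\[
1+(m-1)m+m\cdot2m=3m^2-m+1
\]
that appears in~\eqref{eq:main}. With $K=2m$, this rounding is the difference between the constant $3/4$ of~\cite{appv} and the true constant $1/2$.

We do not claim a better tradeoff than is already known. Theorem~2 of~\cite{yma} states that, for $t\in\{1,\dots,\min\{N,K\}\}$ and $\theta\in[0,1]$,
\[
R^*(M)\ge t-1+\theta-\sigma_\ell M,\qquad
\sigma_\ell=\frac{t(t-1)-\ell(\ell-1)+2\theta t}{2(N-\ell+1)},
\]
where $\ell$ is the least element of $\{1,\dots,t\}$ with $\sigma_\ell\le\ell$. In each of our applications of Lemma~1, the blocks before the last nonempty one are full. Let $t$ be the index of that block, and let $\theta=b_t/c_t$. Counting files gives $N\ge\ell-1+\alpha^{-1}\bigl(\sum_{k=\ell}^{t-1}k+\theta t\bigr)$, that is, $\sigma_\ell\le\alpha$. So these applications follow from~\cite{yma} as well, and the bound there has the advantage of not requiring integer block sizes. What the blocks remove is the averaging over the $N!\,K!$ relabelings, the threshold $\ell$, and the minimization in~\cite[Lemma~3]{yma}. No converse from the literature is invoked in the proofs below.

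\appendix

\section*{Proof of Lemma 1}
Fix a scheme satisfying~\eqref{eq:fano}, any $s$ of its users, and disjoint blocks of files $B_1,\dots,B_s$, where $B_k$ has $b_k$ files.

\medskip
\noindent\emph{Numbering the users.} We assign the numbers $k=s,s-1,\dots,1$ in turn. When $k$ users remain, consider the entropy of each of their caches given the other $k-1$ caches and $B^{k-1}$, and give the number $k$ to a user for whom it is smallest. By the chain rule, and since conditioning reduces entropy, these $k$ entropies sum to at most $H(Z^k\mid B^{k-1})$. Hence
\[
H(Z^k\mid B^{k-1})-H(Z^{k-1}\mid B^{k-1})\le\tfrac1kH(Z^k\mid B^{k-1}).
\]
Put $\mu_0=M$ and $\mu_k=\frac1kH(Z^k\mid B^k)$. For $k\ge2$, the last display says that $H(Z^k\mid B^{k-1})\le k\mu_{k-1}$. For $k=1$, the same inequality is the memory constraint. Subtracting $H(Z^k\mid B^k)=k\mu_k$ gives
\begin{equation}\label{eq:users}
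I(B_k;Z^k\mid B^{k-1})\le k(\mu_{k-1}-\mu_k).
\end{equation}

\noindent\emph{Choosing the requests.} Let user $k$ request a file $W$ of $B_k$ that maximizes $H(W\mid Z^k,B^{k-1})$, and call this maximum $w_k$. It depends on the placement only. If $B_k$ is empty, put $w_k=0$. All requests not yet specified are arbitrary. Since $B_k$ has at most $c_k$ files and the files are independent,
\[
c_kw_k\ge H(B_k\mid Z^k,B^{k-1})=b_k-I(B_k;Z^k\mid B^{k-1}).
\]
Dividing by $c_k$, and using first $1/c_k\le\alpha/k$ and then~\eqref{eq:users}, we get
\begin{equation}\label{eq:files}
w_k\ge\frac{b_k}{c_k}-\alpha(\mu_{k-1}-\mu_k).
\end{equation}

\noindent\emph{Decoding.} Let $X$ be the transmission for this request vector. Then
\begin{equation}\label{eq:decode}
R\ge I(X;Z_1,B_1,\dots,Z_s,B_s)\ge\sum_{k=1}^sI(X;B_k\mid Z^k,B^{k-1})\ge\sum_{k=1}^s(w_k-\delta).
\end{equation}
The second step is the chain rule with the terms for the caches dropped. The third follows from~\eqref{eq:fano}, because a nonempty $B_k$ contains the file requested by user $k$.

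Substituting~\eqref{eq:files} in~\eqref{eq:decode}, the sum telescopes to
\[
R\ge\sum_{k=1}^s\frac{b_k}{c_k}-\alpha(M-\mu_s)-s\delta.
\]
Since $\mu_s\ge0$ and $\delta$ is arbitrarily small, \eqref{eq:block} follows.\qed

\section*{Proof of Theorem 1}
We choose integer capacities $c_k\ge kq/p\ge k/\alpha$ and fill the blocks in order, so that $b_k=\min\{c_k,\,N-b_1-\dots-b_{k-1}\}$.

For (ii), take $p$ blocks of capacity $q$. They hold all $N$ files, so Lemma~1 gives $\alpha M+R\ge N/q$.

For (i), note from~\eqref{eq:n} that $m=\min\{n,\lfloor K/(2p)\rfloor\}\ge1$. We may therefore take $s=2pm\le K$ and
\[
c_k=\begin{cases}
q,&1\le k\le p,\\
qm,&p<k\le pm,\\
2qm,&pm<k\le2pm.
\end{cases}
\]
The first $pm$ blocks have total capacity $L(m^2-m+1)$, and there are enough files to fill them. For $m=1$, this is the hypothesis $N\ge L$. For $m\ge2$, observe that $n$ is the ceiling of the larger root of $L(3x^2-x+1)=N$. Since $1\le m-1\le n-1$ and the left side increases for $x\ge1$,
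\[
N>L\bigl(3(m-1)^2-(m-1)+1\bigr)=L(m^2-m+1)+2L(m-1)(m-2)\ge L(m^2-m+1).
\]
So the first $pm$ blocks contribute $pm$ to~\eqref{eq:block}. The other $pm$ blocks each have capacity $2qm$, and together they take the remaining files up to a total of $2Lm^2$. Lemma~1 now gives
\[
\alpha M+R\ge pm+\frac{\min\{N-L(m^2-m+1),\;2Lm^2\}}{2qm},
\]
which is~\eqref{eq:main}.\qed

\section*{Proof of Lemmas 2 and 3}
\noindent\textit{Proof of Lemma 2.} If $N\ge\sum_{k=1}^K\lceil k/\alpha\rceil$, Lemma~1 with $s=K$ and $b_k=c_k=\lceil k/\alpha\rceil$ gives $\alpha M+R^*(M)\ge K$ for all $M$. By~\eqref{eq:nocache}, equality holds at $M=0$.\qed

\medskip
\noindent\textit{Proof of Lemma 3.} This is the argument of~\cite{appv}. If $N<K(K+1)/(2\alpha)$, then by~\eqref{eq:coded} the cost at $M=N/K$ is at most $\alpha N/K+(K-1)/2<K$.\qed

\end{document}
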